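# Asymptotic Normality Without Eigenvalue Conditions And Data-Uniform Error Bounds For The Subsampling Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsampling weighted least squares estimator is studied in fixed dimension $p$, for full-rank data without an exactly fitted block of observations. When the sandwich covariance matrix is evaluated at the subsampling estimator, the standardized error vector is proved to be asymptotically normal under a leverage condition and a local Lindeberg condition. No model and no eigenvalue bounds are assumed, and the result covers cases in which no affine normalization by the full data gives a standard normal limit. Under the same conditions, a necessary and sufficient criterion is found for the classical normalization, whenever the latter is defined. A Berry–Esseen bound of optimal order is obtained for balls and rectangles. If the sampling distribution contains a share $\theta$ of an explicit distribution, this bound is $C_p/(\theta\sqrt r)$, where $r$ is the subsample size and $C_p$ depends only on $p$.

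**Keywords** Asymptotic normality; Berry–Esseen bound; Kac–Rice formula; Least squares estimator; Subsampling

## 1 Introduction

Consider observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, such as those generated by the linear model

$$y_i=x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Throughout, $X=(x_1,\dots,x_n)^\top$ has rank $p$. Put $G=X^\top X$, and let $\hat\beta=G^{-1}X^\top y$ be the least squares estimator (LSE), with residuals $\hat\varepsilon_i$. For large $n$, one draws indices $i_1,\dots,i_r$ independently from a distribution $\pi=(\pi_1,\dots,\pi_n)$ and approximates $\hat\beta$ by

$$\hat\beta_r^*=\Big(\sum_{j=1}^r\frac{x_{i_j}x_{i_j}^\top}{\pi_{i_j}}\Big)^{-1}\sum_{j=1}^r\frac{x_{i_j}y_{i_j}}{\pi_{i_j}}.\tag{2}$$

We require $\pi_i>0$ whenever $x_i\ne0$, and set $0/0=0$. For $\beta\in\mathbb R^p$, let

$$\Omega(\beta)=\sum_{i=1}^n\frac{x_ix_i^\top(y_i-x_i^\top\beta)^2}{\pi_i},\qquad \Sigma(\beta)=G^{-1}\Omega(\beta)G^{-1}.$$

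Zhang, Tan and Peng (2023)[22] proved the asymptotic normality (ASN)

$$\sqrt r\,\Sigma(\hat\beta)^{-1/2}(\hat\beta_r^*-\hat\beta)\Longrightarrow\mathcal N(0,I_p)\tag{3}$$

along almost every sample path of (1), strengthening the result in probability of Zhu, *et al.* (2015)[23]. Besides a Lindeberg condition, their Theorem 1 needs i.i.d. errors with more than two moments, growth and moment bounds on the design, and two-sided eigenvalue bounds for $G/n$ and $n^{-2}\sum_ix_ix_i^\top/\pi_i$.

Related results also rely on nondegeneracy. The conditional theorem of Ma, *et al.* (2020)[15] keeps the data fixed while $r\to\infty$. Wang, *et al.* (2022)[20] treat M-estimators with a positive definite score covariance and $n\pi_i$ bounded below. Dong, *et al.* (2026)[7] allow rare features, assuming positive definite limits after a diagonal rescaling. The Berry–Esseen bounds of Kuchibhotla, *et al.* (2020)[10] for misspecified least squares involve eigenvalue bounds as well. All these results rest on a linear approximation of the estimator.

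That approximation can fail even in model (1) with bounded errors and leverage score sampling. In Example 1, the limit of $\hat\beta_r^*$ contains a product of two normal variables, and the coverage of the ellipsoid based on (3) tends to zero. In other problems where the linear term degenerates, Wald statistics have nonstandard limits or diverge, see Drton and Xiao (2016)[8] and Dufour, *et al.* (2013)[9]. A known remedy is to invert a score test, as in Andrews and Guggenberger (2019)[1] and Chang and Kuchibhotla (2024)[5]. The resulting regions are in general not ellipsoids.

We show that ASN survives the failure of linearization once $\Sigma(\hat\beta)$ is replaced by $\Sigma(\hat\beta_r^*)$ and the square root is suitably chosen. This does not follow from Slutsky's lemma, since the two matrices need not be asymptotically equivalent. Under the conditions of this result we determine exactly when (3) holds, and we recover the theorem of [22] with two of its assumptions removed.

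We then prove a Berry–Esseen bound in terms of a single affine invariant third moment. After a truncation of $\pi$ from below, the bound no longer depends on the data. To our knowledge, no such data-uniform normal approximation was available for (2).

The dimension $p$ is fixed, and we do not track how constants depend on it. For growing dimension, under assumptions on the design, see [15] and Lam, *et al.* (2026)[12].

Our proofs count the roots of the estimating equation by a Kac–Rice argument, a device applied to densities of estimators by Skovgaard (1990)[16]. The new ingredient is a change of variables in which the Jacobian determinant is close to one, although the Jacobian matrix may be arbitrarily large. The phenomenon is akin to the Gaussian-preserving random rotations of Üstünel and Zakai (1995)[18].

The ASN results are stated in Section 2. Section 3 gives the error bounds and their consequence for subsample sizes. Sections 4–5 contain the proofs.

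## 2 ASN without eigenvalue conditions

In this section, we state the main theorem, characterize (3), and give an example that separates the two.

### 2.1 Asymptotic normality

The data and $\pi$ are treated as fixed, and $P^*,E^*$ refer to the subsampling. In limit statements, the data, $\pi$ and $r$ may change arbitrarily with $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $E_\pi f=\sum_i\pi_if_i$. Matrix square roots are symmetric.

Let $u_i=G^{-1/2}x_i$, so that $h_{i,j}=u_i^\top u_j$ are the entries of the hat matrix. In the coordinates $b=G^{1/2}(\beta-\hat\beta)$, put

$$\psi_i(b)=\frac{u_i(\hat\varepsilon_i-u_i^\top b)}{\pi_i},\qquad V(b)=E_\pi\psi(b)\psi(b)^\top,\qquad \hat V(b)=\frac1r\sum_{j=1}^r\psi_{i_j}(b)\psi_{i_j}(b)^\top .$$

Thus $E_\pi\psi(b)=-b$ and $V(b)=G^{1/2}\Sigma(\beta)G^{1/2}$. With $\delta=G^{1/2}(\hat\beta_r^*-\hat\beta)$, define

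$$Z=\sqrt r\,V(\delta)^{-1/2}\delta,\qquad \hat Z=\sqrt r\,\hat V(\delta)^{-1/2}\delta.\tag{4}$$

In particular,

$$|Z|^2=r(\hat\beta_r^*-\hat\beta)^\top\Sigma(\hat\beta_r^*)^{-1}(\hat\beta_r^*-\hat\beta).$$

The matrix $\hat V(\delta)$ is computed from $G$ and the subsample. An event such as $\{Z\in A\}$ includes the existence of all the inverses involved.

We use the following conditions.

**(C1)** There is no *exactly fitted block*. By this we mean a nonempty index set $J$ such that $x_i\neq0$ and $\hat\varepsilon_i=0$ for all $i\in J$, and $h_{i,j}=0$ for all $i\in J$, $j\notin J$.

**(C2)** $\displaystyle \eta^2:=\frac1r\sum_{i=1}^n\frac{h_{i,i}^2}{\pi_i}\to0$.

**(C3)** Local Lindeberg condition: $\sup_{b\in\mathcal B_K}\Lambda(b,t)\to0$ for all $K,t>0$, where

$$\mathcal B_K=\{b:\ \det V(b)\ne0,\ \ r\,b^\top V(b)^{-1}b\le K^2\},$$

$$\Lambda(b,t)=E_\pi\Big(|V(b)^{-1/2}\psi(b)|^2\,\mathbf 1\big[|V(b)^{-1/2}\psi(b)|>t\sqrt r\big]\Big).$$

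**Remark 1.** Condition (C1) holds if $\Sigma(\hat\beta)$ is nonsingular, because an index $i$ in an exactly fitted block has $u_i^\top V(0)u_i=0$. It is also necessary for $Z$ to exist. Indeed, given such a block $J$, the normal equations split along $\operatorname{span}\{u_i:i\in J\}$ and its orthogonal complement. Hence $\delta$ is orthogonal to this span, and $V(\delta)$ vanishes on it.

**Remark 2.** By the Cauchy–Schwarz inequality $\eta^2\ge p^2/r$, so (C2) forces $r\to\infty$. Equality holds for the leverage scores based distribution $\pi_i=h_{i,i}/p$.

**Theorem 1.** *Let $p$ be fixed and assume (C1)–(C3). Then, under $P^*$,*

$$Z\Longrightarrow\mathcal N(0,I_p)\qquad\text{and}\qquad\hat Z\Longrightarrow\mathcal N(0,I_p).$$

*If the data and $\pi$ are random and (C1)–(C3) hold almost surely, both limits hold along almost every sample path.*

The theorem concerns the whole vector, standardized as in (4) with the full-data matrix $G$. We make no claim for separately studentized contrasts, or for $G$ replaced by its subsample version.

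### 2.2 The classical normalization

For nonsingular $\Sigma(\hat\beta)$, define

$$c^2=\frac1r\sum_{i=1}^n\frac{\big(x_i^\top\Omega(\hat\beta)^{-1}x_i\big)\big(x_i^\top\Sigma(\hat\beta)x_i\big)}{\pi_i}.$$

**Theorem 2.** *Let $p$ be fixed and $\Sigma(\hat\beta)$ nonsingular. The following are equivalent.*

*(a) $c\to0$, and $\Lambda(0,t)\to0$ for every $t>0$.*

*(b) (C2), (C3) and (3) hold.*

*In particular, under (C2) and (C3), the limit (3) holds if and only if $c\to0$.*

The sufficiency of (a) is a linearization argument. Assumption 5(iii) of [7] is an analogue of $c\to0$ for diagonal scalings. The main content of Theorem 2 is the necessity.

**Corollary 1.** *In model (1), let $x_1,x_2,\dots$ be nonrandom, let the errors be i.i.d. with mean zero and finite variance, and let $r\to\infty$. Suppose that almost surely*

*(i) the eigenvalues of $G/n$ and $n^{-2}\sum_ix_ix_i^\top\varepsilon_i^2/\pi_i$ are eventually bounded away from $0$ and $\infty$;*

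*(ii) $n^{-2}\sum_i|x_i|^4/\pi_i=O(1)$;*

*(iii) $\sum_i\pi_i\,|x_i\varepsilon_i/(n\pi_i)|^2\,\mathbf 1[|x_i\varepsilon_i/(n\pi_i)|>t\sqrt r]\to0$ for every $t>0$.*

*Then (3) and both limits in Theorem 1 hold almost surely.*

Conditions (i)–(iii) follow from (M1)–(M5) of [22]. Here we read their (M1) with $o(1)$ in place of the printed $O(1)$, as their proof does. Their growth condition on $\max_i|x_i|$ and their moment of order greater than two are not needed.

**Example 1.** (Leverage score sampling) Let $p=2$. Take $x_i=\sqrt j\,(1,(-1)^j)^\top$ if $i=j^2$, and $x_i=(1,0)^\top$ if $i$ is not a square. Let the errors in (1) be independent symmetric signs, let $\pi_i=h_{i,i}/2$, and let $r\to\infty$ with $r=o(\sqrt n)$. All assumptions of Theorem 1 of [22] hold, except the lower eigenvalue bound in (M4). Almost surely, $\Delta=\hat\beta_r^*-\hat\beta$ satisfies

$$(\sqrt r\,\Delta_1,\ r\Delta_2)\Longrightarrow\big(2N_1/\sqrt3,\ \sqrt2\,N_1N_2\big),\tag{5}$$

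where $N_1,N_2$ are independent standard normal variables. No affine normalization determined by the full data gives the limit $\mathcal N(0,I_2)$, and the norm of the left side of (3) tends to infinity in probability. Nevertheless, (C1)–(C3) hold almost surely, so $Z$ and $\hat Z$ are asymptotically standard normal. These claims are proved in Section 5.

## 3 Error bounds and boundedness of subsample sizes

In this section, we give non-asymptotic versions of Theorem 1.

**A Berry–Esseen bound.** Let $\mathcal F\subset\mathbb R^n$ be the span of the vectors $(x_{ij}x_{ik})_{i\le n}$ and $(x_{ij}y_i)_{i\le n}$, $1\le j,k\le p$. Its dimension $d$ is at most $p(p+3)/2$. Choose $g_i\in\mathbb R^d$ whose coordinates, as functions of $i$, form an orthonormal basis in $L^2(\pi)$ of $\{f/\pi:f\in\mathcal F\}$. Put

$$\kappa=E_\pi|g|^3 .$$

This number does not depend on the basis, and is unchanged by invertible linear transformations of the covariates. Let $\mathcal A$ be the class of Euclidean balls and coordinate rectangles in $\mathbb R^p$, the latter possibly unbounded. Let $\Phi$ denote the standard normal law.

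**Theorem 3.** *There is a constant $C_p$, depending only on $p$, such that for all data satisfying (C1), all $\pi$ and all $r$,*

$$\sup_{A\in\mathcal A}|P^*(Z\in A)-\Phi(A)|\le C_p\,\kappa/\sqrt r .$$

**Remark 3.** The order $\kappa/\sqrt r$ cannot be improved. Take $p=1$, $x_i=1$ and uniform $\pi$. Let a fraction $m\le1/2$ of the responses be split equally between $1$ and $-1$, the others being zero. Then $\kappa\asymp m^{-1/2}$, while $Z$ has an atom of size

$$P^*(Z=0)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-m+m\cos t)^r\,dt\gtrsim\min\{1,(rm)^{-1/2}\}.$$

**Truncation.** In [22], the sampling probabilities are truncated from below at a multiple of $1/n$. We use instead a multiple of

$$q_i=\frac{\omega_i}{\sum_j\omega_j},\qquad \omega_i=\sup_{0\ne f\in\mathcal F}\frac{|f_i|}{\sum_j|f_j|}.$$

The $\omega_i$ are the $\ell_1$ sensitivities of $\mathcal F$, a notion from the theory of coresets, see Dasgupta, *et al.* (2009)[6] and Langberg and Schulman (2010)[13].

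**Theorem 4.** *Assume (C1), and let $\pi_i\ge\theta q_i$ for all $i$ and some $\theta\in(0,1]$. Then for all $r\ge2$,*

$$\sup_{A\in\mathcal A}|P^*(Z\in A)-\Phi(A)|\le\frac{C_p}{\theta\sqrt r},\qquad\sup_{A\in\mathcal A}|P^*(\hat Z\in A)-\Phi(A)|\le\frac{C_p\log r}{\theta\sqrt r},$$

*where $C_p$ depends only on $p$.*

**Boundedness of subsample sizes.** Let $\chi^2_\alpha(p)$ be the upper $\alpha$-quantile of the chi-square distribution. Under the assumptions of Theorem 4, the ellipsoid

$$\big\{\beta:\ r(\hat\beta_r^*-\beta)^\top\Sigma(\hat\beta_r^*)^{-1}(\hat\beta_r^*-\beta)\le\chi^2_\alpha(p)\big\}$$

covers $\hat\beta$ with probability within $\epsilon$ of $1-\alpha$ as soon as $r\ge C_p^2/(\theta\epsilon)^2$. This size depends neither on $n$ nor on the conditioning, leverage scores or residuals of the data.

**Remark 4.** Any distribution $\pi^0$ can be brought under Theorem 4 by taking $\pi=(1-\theta)\pi^0+\theta q$, in the manner of the shrinkage of Ma, *et al.* (2015)[14]. For $\theta<1$, this enlarges $\Sigma(\hat\beta)$ by at most the factor $1/(1-\theta)$ in the Loewner order. An A-optimal $\pi^0$ therefore keeps its trace criterion up to that factor. We do not claim that $q$ can be computed faster than the LSE.

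## 4 Proof for asymptotic normality

A semialgebraic set or function has *bounded complexity* if the number and degrees of the polynomials describing it are bounded in terms of $p$ alone. By the Tarski–Seidenberg theorem, this holds for anything defined by a fixed first-order formula with arbitrary real parameters. It is therefore inherited by derivatives, boundaries, affine images and closed $t$-neighborhoods $\mathcal D^t$. We need the following known facts.

**(F1)** For matrices $M,M'$ of the same size,
$$\|(M^\top M)^{1/2}-(M'^\top M')^{1/2}\|_F\le\sqrt2\,\|M-M'\|_F$$
(Araki and Yamagami (1981)[2]).

**(F2)** On any line, the domain of a real function of bounded complexity splits into a bounded number of points and intervals, on each of which the function is monotone (van den Dries (1998)[19], Chapter 3).

**(F3)** If $\mathcal D$ has bounded complexity, then $(\partial\mathcal D)^t$ has volume at most $C_pt$ in every unit ball. This is the tube bound of Wongkew (1993)[21], applied to an algebraic hypersurface of bounded degree containing $\partial\mathcal D$.

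**A finite-dimensional representation.** By the definition of $\mathcal F$, there are linear maps $\mathsf H,\mathsf S$ on $\mathbb R^d$ with $\mathsf H(g_i)=u_iu_i^\top/\pi_i$ and $\mathsf S(g_i)=u_i\hat\varepsilon_i/\pi_i$. The mean $\mu=E_\pi g$ satisfies $|\mu|\le1$, $\mathsf H(\mu)=I_p$ and $\mathsf S(\mu)=0$. Put $R(b)=(V(b)/r)^{1/2}$, and for $v\in\mathbb R^d$ let

$$H_v=I_p+\mathsf H(v)/\sqrt r,\qquad S_v=\mathsf S(v)/\sqrt r,\qquad\delta_v=H_v^{-1}S_v,\qquad\zeta(v)=R(\delta_v)^{-1}\delta_v .$$

Then $\delta=\delta_\xi$ and $Z=\zeta(\xi)$, where

$$\xi=r^{-1/2}\sum_{j=1}^r(g_{i_j}-\mu),\qquad E^*|\xi|^2\le d.$$

Since $E_\pi gg^\top=I_d$, the linear map $v\mapsto H_v-I_p$ has Hilbert–Schmidt norm $\eta$. In particular, $\|H_v-I_p\|\le\eta|v|$. Define the $p\times d$ matrix $B(b)$ by $B(b)v=\mathsf S(v)-\mathsf H(v)b$. Then $\psi_i(b)=B(b)g_i$ and $V(b)=B(b)B(b)^\top$.

**Lemma 1.** *Assume (C1). For $2\eta|z|<1$, the equation $b=R(b)z$ has a unique solution $b(z)$. The set*

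$$\mathcal U=\{z:\ 2\eta|z|<1,\ \det V(b(z))\ne0\}$$

*is open and has full measure in the ball $\{2\eta|z|<1\}$. The map $b(\cdot)$ is smooth on $\mathcal U$.*

PROOF. We have $R(b)^2=M(b)^\top M(b)$, where $M(b)$ has rows $u_i^\top(\hat\varepsilon_i-u_i^\top b)/\sqrt{r\pi_i}$. Since $\|M(b)-M(b')\|_F\le\eta|b-b'|$, (F1) gives

$$\|R(b)-R(b')\|\le2\eta|b-b'|.\tag{6}$$

By the contraction principle, $b(z)$ exists, is unique and is continuous in $z$. Hence $\mathcal U$ is open.

Where $V(b)$ is nonsingular, $R$ is smooth. There, let $D(b,z)$ be the Jacobian matrix of $b\mapsto R(b)z$. By (6), $\|D(b,z)\|\le2\eta|z|$ for every $z\in\mathbb R^p$. The implicit function theorem shows that $b(\cdot)$ is smooth on $\mathcal U$, with

$$b'(z)=(I_p-D(b,z))^{-1}R(b).\tag{7}$$

It remains to show that the exceptional $z$ form a null set. Suppose $V(b)$ is singular, and put

$$J=\{i:u_i\ne0,\ \hat\varepsilon_i=u_i^\top b\},\qquad\mathcal W=\operatorname{span}\{u_i:i\in J\},\qquad\mathcal K=\{u_i:i\notin J\}^\perp .$$

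Then $\mathcal K=\ker V(b)\ne\{0\}$. For $a\in\mathcal K$,

$$a=\sum_iu_i(u_i^\top a)\in\mathcal W,\qquad a^\top b=-\sum_i(a^\top u_i)(\hat\varepsilon_i-u_i^\top b)=0 .$$

Thus $\mathcal K\subset\mathcal W$ and $b\perp\mathcal K$. If $\mathcal W=\mathcal K$, then $\hat\varepsilon_i=u_i^\top b=0$ and $h_{i,j}=0$ for $i\in J$, $j\notin J$, contrary to (C1). Hence $\dim\mathcal W>\dim\mathcal K$.

The points $b$ with this same $J$ form a relatively open subset of an affine space of dimension $p-\dim\mathcal W$. On it, $R(b)$ has the constant kernel $\mathcal K$, so its pseudoinverse $R(b)^+$ is smooth. Every solution of $R(b)z=b$ lies in $R(b)^+b+\mathcal K$. These solutions are thus contained in a smooth image of a manifold of dimension $p-\dim\mathcal W+\dim\mathcal K<p$. There are finitely many sets $J$, and the claim follows. □

For $z\in\mathcal U$ and $b=b(z)$, let $U(z)=V(b)^{-1/2}B(b)$, so that $U(z)U(z)^\top=I_p$. Define

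$$F_v(z)=R(b)^{-1}(H_vb-S_v)=z-U(z)v .\tag{8}$$

**Lemma 2.** *Assume (C1), and let $\|H_v-I_p\|\le1/2$. If $F_v(z)=0$, then $\zeta(v)=z$. On the set $\{z\in\mathcal U:8\eta|F_v(z)|\le1\}$, the map $F_v$ is injective and*

$$|\det F_v'(z)|\ge1-p\big(\|H_v-I_p\|+2\eta|F_v(z)|+2\eta|z|\big).$$

PROOF. If $F_v(z)=0$, then $b(z)=\delta_v$, which gives the first claim. Suppose $F_v(z)=F_v(\tilde z)=t$ with $8\eta|t|\le1$, and write $b=b(z)$, $\tilde b=b(\tilde z)$. Then $H_v(b-\tilde b)=(R(b)-R(\tilde b))t$. By (6), $|b-\tilde b|/2\le|b-\tilde b|/4$. Thus $b=\tilde b$ and $z=R(b)^{-1}b=\tilde z$.

Differentiating $R(b)F_v=H_vb-S_v$ and using (7), we get

$$F_v'(z)=R(b)^{-1}\big(H_v-D(b,F_v(z))\big)\big(I_p-D(b,z)\big)^{-1}R(b).$$

The factors $R(b)^{\pm1}$, which may be arbitrarily ill-conditioned, cancel in the determinant. With $a=\|H_v-I_p\|+2\eta|F_v(z)|\le3/4$, it follows that

$$|\det F_v'(z)|\ge\Big(\frac{1-a}{1+2\eta|z|}\Big)^p\ge1-p(a+2\eta|z|).\qquad\square$$

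**Lemma 3.** *Given $K,\epsilon>0$, there is $M=M(p,K,\epsilon)$ with the following property. If (C1) holds and $2\eta(K+1)<1$, there is a Borel set $\mathcal G\subset\{|z|\le K\}$, omitting volume at most $\epsilon$ of this ball, such that $\mathcal G^{1/M}\subset\mathcal U$ and all first and second partial derivatives of the entries of $U$ are bounded by $M$ on $\mathcal G^{1/M}$.*

PROOF. The set $\mathcal U$ and the map $U$ are defined by fixed first-order formulas, whose parameters are $r$, $\eta$ and the coefficients of $B$. They therefore have bounded complexity. Let $f$ be an entry of $U$, so that $|f|\le1$, and let $T\ge1$. Integrate over $\mathcal U\cap\{|z|\le K+1\}$ along coordinate lines. By (F2),

$$\int|\partial_jf|\le C,\qquad\int|\partial_k\partial_jf|\,\mathbf 1[|\partial_jf|\le T]\le CT,$$

with $C=C(p,K)$.

Let $\mathcal D$ consist of the points of $\{|z|\le K+1\}$ that lie outside $\mathcal U$, or at which some first derivative exceeds $T$ or some second derivative exceeds $T^2$ in absolute value. By Lemma 1 and Markov's inequality, $\mathcal D$ has volume at most $C/T$. Since $\mathcal D^t\subset\mathcal D\cup(\partial\mathcal D)^t$, (F3) bounds the volume of $\mathcal D^t$ by $C/T+Ct$ for $t\le1$. Choose $T$ and $t$ to make this at most $\epsilon$. Take $\mathcal G=\{|z|\le K\}\setminus\mathcal D^t$ and $M=\max(T^2,1/t)$. □

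The next lemma is a standard relative perturbation bound for the square root.

**Lemma 4.** *If $V$ is positive definite, $\hat V$ is symmetric and $\|V^{-1/2}\hat VV^{-1/2}-I_p\|_F\le\epsilon\le1/2$, then $\|\hat V^{-1/2}V^{1/2}-I_p\|_F\le\sqrt2\,\epsilon$.*

PROOF. Put $P=V^{1/2}$ and $Q=\hat V^{1/2}$. Use an eigenbasis of $Q$ on the left and one of $P$ on the right. Corresponding entries of $Q^{-1}P-I_p$ and $Q^{-1}P-QP^{-1}$ then have the forms $(x-1)a$ and $(x-1/x)a$ with $x>0$. As $|x-1|\le|x-1/x|$, the first matrix has Frobenius norm at most that of the second. The second equals $Q^{-1}P(I_p-P^{-1}Q^2P^{-1})$, and $\|Q^{-1}P\|\le\sqrt2$. □

Below, $\varphi$ is the standard normal density on $\mathbb R^p$, and $k_s$ is a Lipschitz probability density supported in $\{|t|\le s\}$.

PROOF (of Theorem 1). Fix an open set $O\subset\mathbb R^p$ and numbers $K,T,\epsilon>0$. For large $n$, take $\mathcal G$ and $M$ from Lemma 3. For a fixed $s\le1$ to be chosen, put

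$$A=\{z\in\mathcal G:\operatorname{dist}(z,O^c)>\epsilon\},\qquad\Psi(v)=\int_Ak_s(F_v(z))\,dz .$$

We bound $E^*\Psi(\xi)$ from both sides.

First, Lemma 2 and the substitution $t=F_v(z)$ give

$$\Psi(v)\le1+o(1)\quad\text{uniformly in }|v|\le\eta^{-1/2}.\tag{9}$$

Next, we claim that there is $s_0=s_0(p,M,T,\epsilon)>0$ such that, for $s\le s_0$ and large $n$,

$$|v|\le T\ \text{ and }\ \Psi(v)>0\quad\text{imply}\quad\zeta(v)\in O.\tag{10}$$

Indeed, some $z\in A$ then has $|F_v(z)|\le s$, and $|\det F_v'(z)|\ge1/2$ by Lemma 2. By (8) and Lemma 3, on the ball of radius $1/M$ about $z$, both the norm and the Lipschitz constant of $F_v'$ are at most some $M_1=M_1(p,M,T)$. Hence $\|F_v'(z)^{-1}\|\le M_2:=2M_1^{p-1}$. Let

$$\rho=\min\{\epsilon,\ 1/M,\ 1/(2M_1M_2)\},\qquad s_0=\min\{1,\ \rho/(2M_2)\}.$$

The map $w\mapsto w-F_v'(z)^{-1}F_v(w)$ is a $1/2$-contraction of the closed ball of radius $\rho$ about $z$ into itself. Its fixed point is a zero of $F_v$ lying in $O$. Lemma 2 now gives (10).

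By (9), (10) and Chebyshev's inequality,

$$E^*\Psi(\xi)\le(1+o(1))\big(P^*(Z\in O)+d/T^2\big)+d\,\eta\,\operatorname{vol}(A)\sup k_s .\tag{11}$$

The last term tends to zero by (C2).

For $z\in A$, we have $b=b(z)\in\mathcal B_K$. Moreover, $U(z)\xi$ is the centered and normalized sum of the i.i.d. vectors $V(b)^{-1/2}\psi_{i_j}(b)$, which have mean $-z/\sqrt r$ and second moment matrix $I_p$. By (C3) and the Lindeberg–Feller theorem, $U(z_n)\xi\Rightarrow\mathcal N(0,I_p)$ along every sequence $z_n\in A$. Thus $E^*k_s(F_\xi(z))-(k_s*\varphi)(z)\to0$ uniformly on $A$. Since $\int|k_s*\varphi-\varphi|\le C_ps$,

$$E^*\Psi(\xi)\ge\Phi(A)-C_ps-o(1).$$

Combining this with (11) yields

$$\liminf P^*(Z\in O)\ge\Phi\{z:|z|\le K,\ \operatorname{dist}(z,O^c)>\epsilon\}-\epsilon-C_ps-d/T^2 .$$

Let $s\to0$, and then $T,K\to\infty$ and $\epsilon\to0$. We obtain $\liminf P^*(Z\in O)\ge\Phi(O)$. The choice $O=\mathbb R^p$ shows that $Z$ exists with probability tending to one, and the portmanteau theorem gives its limit.

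To treat $\hat Z$, let $\hat C=r^{-1}\sum_jg_{i_j}g_{i_j}^\top$ and $U_b=V(b)^{-1/2}B(b)$. Then

$$V(b)^{-1/2}\hat V(b)V(b)^{-1/2}=U_b\hat CU_b^\top .\tag{12}$$

Along any sequence $b\in\mathcal B_K$, this matrix tends to $I_p$ in probability. To see this, truncate $V(b)^{-1/2}\psi_{i_j}(b)$ at $t\sqrt r$. The truncated part of (12) has total variance at most $pt^2$, and the remainder has expected norm at most $\Lambda(b,t)$.

The bounded set $\{U_b:b\in\mathcal B_K\}$ contains an $\epsilon$-net whose size is bounded in terms of $p$ and $\epsilon$. Passing to a nearest net point changes (12) by at most $2\epsilon\operatorname{tr}\hat C$, and $E^*\operatorname{tr}\hat C=d$. The convergence is therefore uniform on $\mathcal B_K$. Since $\delta\in\mathcal B_K$ when $|Z|\le K$, Lemma 4 gives $\hat Z-Z=o_{P^*}(1)$. □

PROOF (of Theorem 2). Call a sequence of functions $f$ of the index $i$ *Lindeberg* if $E_\pi|f|^2=O(1)$ and $E_\pi|f|^2\mathbf 1[|f|>t\sqrt r]\to0$ for all $t>0$. This class contains every sequence with $E_\pi|f|^2\to0$, and is closed under linear combinations with bounded coefficients.

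Write $V_0=V(0)$ and

$$a_i=V_0^{-1/2}\psi_i(0),\qquad\Theta_i=\frac{V_0^{-1/2}u_iu_i^\top V_0^{1/2}}{\sqrt r\,\pi_i}.$$

Then $E_\pi\|\Theta\|_F^2=c^2$ and $E_\pi\Theta=I_p/\sqrt r$. For $b=V_0^{1/2}w/\sqrt r$,

$$V_0^{-1/2}\psi_i(b)=a_i-\Theta_iw.\tag{13}$$

Let $\bar a=r^{-1/2}\sum_ja_{i_j}$ and $\bar\Theta=r^{-1/2}\sum_j(\Theta_{i_j}-E_\pi\Theta)$. The vector $W=\sqrt r\,V_0^{-1/2}\delta$ differs from the left side of (3) by a nonrandom orthogonal matrix. It satisfies

$$(I_p+\bar\Theta)W=\bar a.\tag{14}$$

*(a) implies (b).* We have $\bar\Theta=o_{P^*}(1)$ and $\bar a\Rightarrow\mathcal N(0,I_p)$, so (14) gives (3). The Cauchy–Schwarz inequality gives $\eta\le c$, hence (C2).

By (13), once $c|w|<1$ the eigenvalues of $V_0^{-1/2}V(b)V_0^{-1/2}$ lie between $(1-c|w|)^2$ and $(1+c|w|)^2$. The upper bound holds for all $w$. Thus $b\in\mathcal B_K$ implies $|w|\le K(1+c|w|)$, and so $|w|\le2K$ for large $n$. Consequently

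$$|V(b)^{-1/2}\psi_i(b)|\le2|a_i|+4K\|\Theta_i\|_F\quad\text{on }\mathcal B_K$$

for large $n$. The right side is Lindeberg, which proves (C3).

*(b) implies (a).* Since $0\in\mathcal B_K$, we have $\Lambda(0,t)\to0$. Suppose that $c\not\to0$. Rotate the $u_i$ so that $V_0=\operatorname{diag}(\lambda_1^2,\dots,\lambda_p^2)$ with $\lambda_1\ge\dots\ge\lambda_p>0$. The entries of $\Theta_i$ are then

$$\Theta_i^{jk}=\frac{\lambda_k}{\lambda_j}\,\frac{u_{ij}u_{ik}}{\sqrt r\,\pi_i},\qquad\text{so that}\quad E_\pi(\Theta^{jk})^2\le\eta^2\to0\quad\text{for }k\ge j.\tag{15}$$

Along a subsequence, there is a row $j$ whose norm $\nu=(\sum_kE_\pi(\Theta^{jk})^2)^{1/2}$ tends to some $\nu_\infty\in(0,\infty]$, while the norms of all earlier rows tend to zero.

We first show that each $\Theta^{jk}/\nu$ is Lindeberg. By (3), $W$ is asymptotically standard normal, and by Theorem 1, $Z$ is tight. Hence, for some $K$ and all large $n$, each coordinate unit vector is within $1/(2p)$ of a point $w$ with $b=V_0^{1/2}w/\sqrt r\in\mathcal B_K$. For such $w$, the $j$th coordinate of (13), divided by $\nu$, is a linear functional of $V(b)^{-1/2}\psi(b)$ with bounded $L^2(\pi)$ norm. It is Lindeberg by (C3). The same holds for $w=0$. The matrix formed by the $p$ chosen points has a bounded inverse, so linear combinations give the assertion.

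Along a further subsequence, therefore,

$$\big(\bar a,\ (\bar\Theta^{jk}/\nu)_{k\le p}\big)\Longrightarrow(N,\tau),$$

a centered Gaussian vector with $N\sim\mathcal N(0,I_p)$, $E|\tau|^2=1$ and $\tau_k=0$ for $k\ge j$. By (14) and the tightness of $W$, we have $W_k=\bar a_k+o_{P^*}(1)$ for $k<j$. Hence, jointly with $\bar a$,

$$(\bar a_j-W_j)/\nu\Longrightarrow Q:=\sum_{k<j}\tau_kN_k.\tag{16}$$

By (15),

$$\Gamma_{kl}:=E\tau_kN_l=\lim\frac{\lambda_k}{\lambda_j\lambda_l\,\nu\sqrt r}\sum_i\frac{u_{ij}u_{ik}u_{il}\,\hat\varepsilon_i}{\pi_i}.$$

The sum is symmetric in $k$ and $l$, so $\Gamma_{kl}\Gamma_{lk}\ge0$. The formula for Gaussian fourth moments now gives

$$EQ^2=1+\Big(\sum_{k<j}\Gamma_{kk}\Big)^2+\sum_{k,l<j}\Gamma_{kl}\Gamma_{lk}\ge1.$$

If $\nu_\infty=\infty$, then (16) forces $Q=0$, a contradiction. Otherwise, (3) and (16) show that $N_j-\nu_\infty Q$ is standard normal. But $Q$ is a nonzero quadratic form in independent standard normal variables. Diagonalizing it shows that the moment generating function of $N_j-\nu_\infty Q$ is infinite at some real argument. This is again a contradiction. □

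PROOF (of Corollary 1). For a nonrandom design and i.i.d. centered errors with finite variance, $G^{-1}\to0$ implies $\hat\beta\to\beta_0$ a.s. (Lai, *et al.* (1978)[11]). By (ii),

$$\sum_i\pi_i\Big|\frac{x_i(\hat\varepsilon_i-\varepsilon_i)}{n\pi_i}\Big|^2\le|\hat\beta-\beta_0|^2\,\frac1{n^2}\sum_i\frac{|x_i|^4}{\pi_i}\to0,\quad a.s.$$

By (i), the eigenvalues of $\Omega(\hat\beta)/n^2$ and $\Sigma(\hat\beta)$ are then eventually bounded away from $0$ and $\infty$. Now (iii) gives $\Lambda(0,t)\to0$, and (ii) gives $c^2=O(1/r)$. Apply Theorem 2, Remark 1 and Theorem 1. □

## 5 Proof for the error bounds

In this section, $C$ denotes constants depending only on $p$. We need one more known result, see Bhattacharya and Ranga Rao (1976)[3] and Sweeting (1977)[17].

**(F4)** Let $Y$ be $r^{-1/2}$ times a sum of $r$ i.i.d. vectors in $\mathbb R^d$ with mean zero, covariance $I_d$ and third absolute moment $\rho$. For every Borel set $\mathcal D$,

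$$|P(Y\in\mathcal D)-\Phi(\mathcal D)|\le C_d\Big(\rho/\sqrt r+\sup_a\Phi\big(a+(\partial\mathcal D)^{C_d\rho/\sqrt r}\big)\Big).$$

If $\mathcal D$ has bounded complexity, summing (F3) over a lattice cover by unit balls gives $\Phi(a+(\partial\mathcal D)^t)\le Ct$ for all $a$ and $t$. Apply (F4) to $\mathcal D$ and to the translates of $(\partial\mathcal D)^t$. This yields

$$|P(Y\in\mathcal D)-\Phi(\mathcal D)|\le\frac{C\rho}{\sqrt r},\qquad\sup_aP\big(Y+a\in(\partial\mathcal D)^t\big)\le C\Big(t+\frac\rho{\sqrt r}\Big).\tag{17}$$

**Lemma 5.** *Assume (C1), and let $N\sim\mathcal N(0,I_d)$. For every Borel set $A\subset\mathbb R^p$,*

$$|P(\zeta(N)\in A)-\Phi(A)|\le10\,p^{3/2}\eta .$$

PROOF. First let $A\subset\mathcal U$ be compact. Put $\mathcal E=\{\|H_N-I_p\|\le1/2\}$ and, for $8\eta s\le1$,

$$\Psi_s=\mathbf 1_{\mathcal E}\int_Ak_s(F_N(z))\,|\det F_N'(z)|\,dz .$$

By Lemma 2, $\Psi_s\le1$. Also, $\Psi_s=0$ for small $s$ unless $\mathcal E$ occurs and $F_N$ has a zero in $A$, in which case $\zeta(N)\in A$. By the reverse Fatou lemma,

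$$\limsup_{s\to0}E\Psi_s\le P(\zeta(N)\in A).$$

For fixed $z$, the vector $U(z)N$ has density $\varphi$. Given $F_N(z)=t$, the vector $N$ is the sum of $U(z)^\top(z-t)$ and an orthogonal projection of a standard normal vector. Hence

$$E\big(\|H_N-I_p\|\ \big|\ F_N(z)=t\big)\le\eta(|z-t|+1).$$

When $F_N(z)=t$ and $|t|\le s$, Lemma 2 gives

$$\mathbf 1_{\mathcal E}|\det F_N'(z)|\ge1-2p\big(\|H_N-I_p\|+2\eta|t|+2\eta|z|\big),$$

the right side being negative off $\mathcal E$. By Fubini's theorem,

$$E\Psi_s\ge\int_A\int k_s(t)\varphi(z-t)\big(1-2p\eta(1+3|z|+3|t|)\big)\,dt\,dz .$$

Letting $s\to0$, we get $P(\zeta(N)\in A)\ge\Phi(A)-8p^{3/2}\eta$.

By Lemma 1 and Markov's inequality, $\Phi(\mathcal U^c)\le2\eta\sqrt p$. Inner regularity then gives $P(\zeta(N)\in A)\ge\Phi(A)-10p^{3/2}\eta$ for all Borel sets $A$. The upper bound follows by applying this to $A^c$. □

PROOF (of Theorem 3). As $\kappa\ge1$, we may assume $r\ge2$. The nonnegative function $f_i=h_{i,i}/\pi_i$ is a linear functional of $g_i$, and $E_\pi f=p$. Therefore

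$$(E_\pi f^2)^2\le E_\pi f\cdot E_\pi f^3\le p\kappa(E_\pi f^2)^{3/2},$$

that is,

$$\eta\le p\kappa/\sqrt r.\tag{18}$$

The covariance $I_d-\mu\mu^\top$ of $\xi$ may be singular, so we complete it. Let $\gamma_1,\dots,\gamma_r$ be i.i.d. standard normal variables independent of the subsample. Put $\gamma=r^{-1/2}\sum_j\gamma_j$ and $\xi'=\xi+\gamma\mu$. The summands of $\xi'$ have covariance $I_d$ and third absolute moment at most $C\kappa$. For $A\in\mathcal A$, the set $\mathcal D=\{v:\zeta(v)\in A\}$ has bounded complexity. By (17), Lemma 5 and (18),

$$|P(\xi'\in\mathcal D)-\Phi(A)|\le C\kappa/\sqrt r.\tag{19}$$

Replacing $v$ by $(1+\gamma/\sqrt r)v+\gamma\mu$ multiplies both $H_v$ and $S_v$ by $1+\gamma/\sqrt r$, and so leaves $\zeta(v)$ unchanged. Thus, almost surely,

$$Z=\zeta(\xi'+\gamma\xi/\sqrt r).$$

Consequently, the events $\{Z\in A\}$ and $\{\xi'\in\mathcal D\}$ can differ only if $\operatorname{dist}(\xi',\partial\mathcal D)\le|\gamma||\xi|/\sqrt r$.

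Split the $r$ draws into two groups of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$. Write accordingly $\gamma=\gamma^{(1)}+\gamma^{(2)}$ and $\xi=\xi^{(1)}+\xi^{(2)}$, and put $T_k=(\gamma^{(k)})^2+|\xi^{(k)}|^2$. Since $|\gamma||\xi|\le T_1+T_2$, the two events can differ only if

$$\operatorname{dist}(\xi',\partial\mathcal D)\le2T_k/\sqrt r\quad\text{for }k=1\text{ or }k=2 .$$

Condition on group $k$, and apply the second bound in (17) to the rescaled sum over the other group. The probability of the displayed event for this $k$ is then at most $C(ET_k+\kappa)/\sqrt r$. As $ET_k\le d+1$, the theorem follows from (19). □

PROOF (of Theorem 4). Take an Auerbach basis $f^1,\dots,f^d$ of $\mathcal F$ for the $\ell_1$ norm. This means that $\|f^k\|_1=1$, and that the coefficients of any $f\in\mathcal F$ are at most $\|f\|_1$ in absolute value. Then $\omega_i\le\sum_k|f_i^k|$, so $\sum_i\omega_i\le d$. For $f\in\mathcal F$, it follows that

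$$\frac{|f_i|}{\pi_i}\le\frac d\theta\|f\|_1=\frac d\theta E_\pi|f/\pi|\le\frac d\theta\big(E_\pi(f/\pi)^2\big)^{1/2}.$$

Hence $|g_i|\le d/\theta$ and $\kappa\le d^2/\theta$. Theorem 3 gives the first bound.

For the second, we may assume that $\log r/(\theta\sqrt r)$ is below a small constant. Each entry of $gg^\top$ has absolute value and variance at most $(d/\theta)^2$. By Bernstein's inequality and the first bound, outside an event of probability at most $C/(\theta\sqrt r)$,

$$\|\hat C-I_d\|_F\le\frac{C\sqrt{\log r}}{\theta\sqrt r}\qquad\text{and}\qquad|Z|\le C\sqrt{\log r}.$$

Then (12) and Lemma 4 give $|\hat Z-Z|\le t:=C\log r/(\theta\sqrt r)$. Changing the radius of a ball, or moving the faces of a rectangle, by $t$ changes its Gaussian measure by at most $Ct$. Apply the first bound to the enlarged and the reduced sets. □

PROOF (of the claims in Example 1). Let $m=\lfloor\sqrt n\rfloor$. Direct summation gives

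$$G/n=\operatorname{diag}(3/2,1/2)+O(n^{-1/2}).$$

Hence, uniformly, $n\pi_i=(1+o(1))/3$ for nonsquare $i$, and $n\pi_{j^2}=(1+o(1))4j/3$. Thus $|x_i|^2/(n\pi_i)$ is bounded, $1\le|x_i|=O(n^{1/4})$, and $\varepsilon_i^2=1$. These facts give all the assumptions of [22] other than the lower bound in (M4).

The space $\mathcal F$ is spanned by the vectors with entries

$$x_{i1}^2-x_{i2}^2,\qquad x_{i2}^2,\qquad x_{i1}x_{i2},\qquad x_{i1}\varepsilon_i,\qquad\sqrt m\,x_{i2}\varepsilon_i .$$

Divide them by $n\pi_i$. The first four functions are bounded. The third absolute moment of the last is $O\big(\sum_{j\le m}(j/n)(m/j)^{3/2}\big)=O(1)$.

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

$$\frac1n\sum_{i\le n}\varepsilon_i\to0,\qquad m^{-3/2}\sum_{j\le m}(\pm1)^j\sqrt j\,\varepsilon_{j^2}\to0,\qquad|\hat\beta-\beta_0|=O\big(\sqrt{\log n/n}\big).$$

Fix such a sample path. The Gram matrix of the five functions in $L^2(\pi)$ tends to $\operatorname{diag}(3,\,3/8,\,3/8,\,3,\,3/4)$, so $\kappa=O(1)$. Then (C2) follows from (18). Since $|V(b)^{-1/2}\psi_i(b)|\le|g_i|$, we have $\Lambda(b,t)\le\kappa/(t\sqrt r)$, which gives (C3). Also $\max_i|\hat\varepsilon_i-\varepsilon_i|\to0$, so eventually no residual vanishes and (C1) holds.

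Write the normal equations as $\tilde G\Delta=\tilde S$, where

$$\tilde G=\frac1r\sum_j\frac{x_{i_j}x_{i_j}^\top}{n\pi_{i_j}},\qquad\tilde S=\frac1r\sum_j\frac{x_{i_j}\hat\varepsilon_{i_j}}{n\pi_{i_j}} .$$

The moments above and the Lindeberg–Feller theorem give

$$\tilde G=\operatorname{diag}(3/2,1/2)+o_{P^*}(1),\qquad\sqrt r\,(\tilde S_1,\tilde G_{12})\Longrightarrow\big(\sqrt3N_1,\ -\sqrt{3/8}\,N_2\big).$$

Moreover, $E^*\tilde S_2^2=O(1/(rm))=o(r^{-2})$. The first normal equation now yields $\sqrt r\,\Delta_1=\frac23\sqrt r\,\tilde S_1+o_{P^*}(1)$. The second yields $r\Delta_2=-2(\sqrt r\,\tilde G_{12})(\sqrt r\,\Delta_1)+o_{P^*}(1)$. This proves (5).

If two affine normalizations of one sequence have limits not supported on a hyperplane, then these limits are affine images of each other (Billingsley (1966)[4]). The limit in (5) is neither Gaussian nor supported on a line, so no such normalization gives $\mathcal N(0,I_2)$. Finally, $\Sigma(\hat\beta)_{22}=O(1/m)$, whence

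$$r\Delta^\top\Sigma(\hat\beta)^{-1}\Delta\ge\frac{(r\Delta_2)^2}{r\,\Sigma(\hat\beta)_{22}}\to\infty$$

in probability. □
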